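# A Short Proof that Training on Coresets is Robust to Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can memorize wrong labels. Mirzasoleiman, Cao and Leskovec showed that gradient descent on a weighted coreset with an approximately low-rank Jacobian nevertheless recovers the true labels of the selected points. Their proof imports a convergence theorem for exactly low-rank Jacobians, and then compares two training trajectories by a joint induction. Here we give a self-contained proof that follows one trajectory and uses one elementary lemma. The key idea is that gradient descent on the noisy labels is an inexact gradient method for the cluster averages of the residual. We recover the original noise level, approximation error, step size and order of iteration count. With equal weights, the argument tolerates a Jacobian error larger by a factor of order at least $\sqrt k$, where $k$ is the coreset size.

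## 1 Introduction

Large datasets contain labeling mistakes, and a network trained for long enough can fit them. One remedy is to train on a small weighted subset of the data. The CRUST method of Mirzasoleiman, Cao and Leskovec [5] chooses this subset by clustering gradients. Its main guarantee, Theorem 4.1 of [5], says that every selected point ends up correctly classified if the selected labels are mostly clean and the Jacobian is approximated well.

The only proof we know is the one in [5], which follows Li, Soltanolkotabi and Oymak [3]. It first applies a theorem of [3] to an ideal coreset whose Jacobian has exactly low rank. It then runs gradient descent on the ideal and actual coresets side by side. The distances between their parameters and between their residuals obey coupled nonlinear recursions, which are solved by induction.

Here we remove both stages. We split the prediction error into its cluster averages and its variation within clusters, and make two observations: (1) the training gradient is close to the gradient of the loss of the cluster averages, so these averages converge; and (2) the variation within clusters is a slowly changing function of the parameters, so it stays small while the parameters travel a short distance. One scalar inequality gives both the convergence and the bound on the distance.

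The statement printed in [5] leaves several hypotheses to its appendix and gives no upper limit on the training time. Read without these qualifications, it is false. Section 3 states the hypotheses and locates them in [5], and Section 5 gives counterexamples to the unqualified statement.

## 2 Additional Related Work

The cluster subspace comes from [3], as does the observation that averaging over clusters reduces the label error to $2\rho$ when a fraction $\rho$ of labels is wrong. Oymak et al. [6] study general splittings of the Jacobian into information and nuisance spaces, by comparison with a linearized trajectory.

Our lemma is a variant of known results on gradient descent under the Polyak–Łojasiewicz inequality [2, 4, 8]. Convergence up to an error floor with biased gradients appears in [1]. Polyak, Kuruzov and Stonyakin [9] also bound the distance from the initial point. The idea of paying for the distance traveled with the decrease of the unsquared residual is used by Oymak and Soltanolkotabi [7], and goes back to Łojasiewicz. Our contribution is the reduction of the robustness theorem to an estimate of this kind. We prove the estimate in full, and use no result of these papers.

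## 3 Problem Setting: Weighted Coresets with Noisy Labels

A dataset has $n$ inputs $x_i$, observed labels $y_i$ and true labels $\tilde y_i$. Labels take one of $C\ge2$ values in $[-1,1]$, any two of which are at least $\delta$ apart. In particular $\delta\le2$. A network $f(W,x)$ predicts the class value nearest to its output, so it classifies $x_i$ correctly if $|f(W,x_i)-\tilde y_i|<\delta/2$.

A coreset $S$ consists of $k$ data points with weights $r_j\ge1$ that sum to $n$. From now on $y,\tilde y\in\mathbb R^k$ denote its label vectors. Let $F(W)=f(W,X_S)\in\mathbb R^k$ be its vector of outputs and $J(W)$ the Jacobian of $F$. Put $D=\operatorname{diag}(r_j)$ and $J_r=DJ$. Training follows Eq. (8) of [5]:
$$
W^{t+1}=W^t-\eta\,J_r(W^t)^T\big(F(W^t)-y\big).\tag{1}
$$

The coreset is partitioned into $K$ clusters. Let $\mathcal S_+\subseteq\mathbb R^k$ be the space of vectors that are constant on each cluster, and write
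$$
\sigma_+(A)=\min\{\|A^Tv\|_2:\ v\in\mathcal S_+,\ \|v\|_2=1\}.
$$

**Assumption 1 (labels and initialization).** In each cluster, mislabeled points carry at most a fraction $\rho$ of the weight. Moreover, $F(W^0)\in[-1,1]^k$ and $F(W^0)-\tilde y\in\mathcal S_+$.

**Assumption 2 (Jacobian).** Let $0<\alpha\le\beta$. On a convex set $\Omega$ containing the iterates, $F$ is differentiable and $J_r$ is $L$-Lipschitz in spectral norm. At each $W\in\Omega$ there is a matrix $\bar J=\bar J(W)$ with columns in $\mathcal S_+$ such that
$$
\|D(J-\bar J)\|\le\epsilon,\qquad \sqrt{r_{\max}}\,\|J\|\le\beta,\qquad \sqrt{r_{\min}}\,\max\{\sigma_+(J),\sigma_+(\bar J)\}\ge\alpha .
$$

These are the hypotheses used in the appendix of [5]:

| Hypothesis | Location in [5] |
|---|---|
| Ideal Jacobian has range $\mathcal S_+$; initial error lies in $\mathcal S_+$ | Corollary A.1 |
| Noise is bounded in each cluster | Lemma A.2, whose proof is taken from the per-cluster model of [3] |
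| Bounded outputs; meaning of $\alpha$ and $\beta$ | Corollary A.3 and its proof |
| $J_r$ is $L$-Lipschitz and within $\epsilon$ of the ideal weighted Jacobian | Proof of Lemma A.4 |

The maximum in Assumption 2 lets $\alpha$ refer to either the actual or the ideal coreset. In the ideal case, [5] takes both the weighted and unweighted Jacobians to have range $\mathcal S_+$. This forces the weights to be constant on clusters, and our weighted noise fraction is then the ordinary one. We allow arbitrary weights.

## 4 Our Approach: Inexact Descent on Cluster Averages

We first state the guarantee for one coreset, which is the case treated by the residual recursion in [5]. We then consider selecting a new coreset at every iteration.

### 4.1 Recovering the True Labels

Let $P$ replace each entry of a vector by the weighted average over its cluster, and let $Q=I-P$. Assumption 1 gives $Q\tilde y=QF(W^0)$. Hence
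$$
F(W)-\tilde y=\underbrace{P(y-\tilde y)}_{\text{averaged noise}}+\underbrace{P\big(F(W)-y\big)}_{\text{averaged residual}}+\underbrace{Q\big(F(W)-F(W^0)\big)}_{\text{drift within clusters}}.\tag{2}
$$
The entries of the first term are at most $2\rho$ in absolute value. The other two terms are controlled by the fact that $QJ=Q(J-\bar J)$ is small. This makes (1) nearly a gradient step for the squared norm of the second term, and it gives the third term a small Lipschitz constant.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$
0<\rho<\frac\delta8,\qquad L\le\frac{\alpha\beta}{\sqrt{2k}},\qquad \eta=\frac1{2\beta^2},\qquad \epsilon\le\frac{10^{-4}\,\delta\alpha^2}{k\beta\log(\sqrt k/\rho)} .
$$
*Then $W^\tau$ classifies every element of $S$ correctly, including the mislabeled ones, whenever*
$$
\tau_0:=\frac{32}{\eta\alpha^2}\log\frac{2\sqrt n}{\rho}\ \le\ \tau\ \le\ \tau_1:=\frac{\delta\,r_{\min}^{3/2}}{1280\,\eta\,\epsilon^2\sqrt n}.
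$$
*We always have $\tau_1\ge300k\,\tau_0$, and $\tau_1=\infty$ if $\epsilon=0$.*

The proof is in the Appendix. The smoothness condition is printed in [5] as $L\le\alpha\beta/(L\sqrt{2k})$. We use the form $1\le\alpha\beta/(L\sqrt{2k})$ that appears in its appendix.

The proof gives an error bound at every iteration. Put $N=n/r_{\min}$ and $\mu=\epsilon/\sqrt{r_{\min}}$. Even if the condition on $\epsilon$ is relaxed to $\epsilon\le\alpha/4$, we have
$$
\|F(W^\tau)-\tilde y\|_\infty\le2\rho+2\sqrt N\Big(e^{-\eta\alpha^2\tau/32}+\frac{96\mu}{\alpha}+40\eta\mu^2\tau\Big).\tag{3}
$$
For equal weights, $N=k$. Stopping at $\tau=\lceil32(\eta\alpha^2)^{-1}\log(16\sqrt k/\delta)\rceil$ then gives correct classification as soon as $\epsilon\le c\,\delta\alpha/\sqrt k$, for a small absolute constant $c$.

Two restrictions in the earlier proof also disappear. Its induction requires a further bound on $L$, of order $\alpha^4/(\beta^2\sqrt k\log^2(\sqrt k/\rho))$. Its admissible $\epsilon$ also carries the factor $1-8\rho/\delta$, which vanishes at the noise threshold.

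### 4.2 Iteratively Selecting Coresets

Section 4.3 of [5] remarks that the theorem can be used when step $t$ of (1) employs a new coreset $S^t$. This needs a relation between the coresets, as the last example in Section 5 shows. Call coresets *compatible* if their clusters can be matched so that matched clusters have the same total weight, the same row of $\bar J(W)$ for every $W\in\Omega$, and the same weighted average of $f(W^0,x_i)-y_i$. The following is a supplement to Theorem 4.1, and its additional hypotheses are ours.

**Theorem 4.2.** *Let $S^0,S^1,\dots$ be compatible coresets satisfying the hypotheses of Theorem 4.1 with common $k,\rho,\alpha,\beta,L,\epsilon,\Omega$, and with $10^{-6}$ in place of $10^{-4}$. Suppose that the outputs on these coresets stay in $[-1,1]$ during training, and that $\sqrt n\le k\,r_{\min}$, where $r_{\min}$ is the smallest weight used. Then $W^\tau$ classifies every element of every coreset correctly for $\tau_0\le\tau\le3\tau_0$.*

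The condition $\sqrt n\le k\,r_{\min}$ holds if the weights are equal or if $k\ge\sqrt n$.

## 5 Examples

The following examples explain the form of our statements. In all of them $L=0$ and $W^0=0$. The first three use the whole dataset as the coreset, with unit weights.

**Meaning of $\rho$ and $\epsilon$.** The main text of [5] describes $\rho$ as an overall noise fraction and $\epsilon$ as an error in the largest singular value. These readings are insufficient. Take $f(W,x)=W^Tx$, classes $\pm1$, and the standard basis vectors $x_i=e_i$ with $n\ge5$. Let all true labels be $1$, and flip one. The noise fraction is $1/n<\delta/8$, the singular value error is zero, and $\alpha=\beta=1$. Yet $F(W^\tau)=(1-2^{-\tau})y$, so the flipped point is misclassified for all $\tau\ge1$.

**Effect of training time.** Keep this model and these labels, but take $x_i=(1,se_i)$ and a single cluster. For small $s>0$, Theorem 4.1 applies with $\epsilon=s$, $\alpha^2=n$ and $\beta^2=n+s^2$. The inputs are linearly independent, so $F(W^\tau)\to y$. Thus the conclusion cannot hold for all large $\tau$.

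**Effect of initialization.** Take $f(W,x)=W+x$, classes $\{-1,0,1\}$, and one cluster consisting of the inputs $\pm1$, both correctly labeled $0$. Only the condition $F(W^0)-\tilde y\in\mathcal S_+$ fails. The gradient vanishes, and both points remain misclassified.

**Effect of changing the coreset.** Take $f(W,x)=W^Tx$, classes $\{0,1\}$ and $K=1+58^2$. Let $a_1=e_1+\frac1{58}\sum_{i=2}^Ke_i$ and $a_i=e_i$ for $i\ge2$. The matrix with these rows has singular values in $[\frac12,2]$. Split the dataset into two coresets $A$ and $B$, each with ten copies of every $a_i$, all of weight $2$ and true label $0$. Let $A$ be clean, and let $B$ have one wrong label in each cluster.

Both coresets satisfy Assumptions 1 and 2 with $\rho=1/10$, $\epsilon=0$, $\alpha^2=5$ and $\beta^2=80$. Any number of steps on $A$ leaves $W=0$. One further step on $B$ gives $W=\frac1{80}\sum_ia_i$ and $f(W,a_1)=3/4$, a misclassification. So hypotheses on the individual coresets do not suffice.

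## 6 Conclusion

We proved the robustness theorem for CRUST coresets by treating training as inexact gradient descent on cluster averages. The proof needs neither a separate theorem for the exactly low-rank case nor a second trajectory. The resulting bound (3) separates the effects of label noise, optimization, approximation and memorization.

## Broader Impact

This work is theoretical. As in [5], the guarantee is conditional on properties of the coreset and concerns the selected points. It does not certify that a selection algorithm produces such a coreset, or that the trained model is accurate on new data.

## Appendix

## A Proofs for Theorems

We start with the lemma on inexact gradient descent (compare [1, 7, 9]). A star denotes an adjoint.

**Lemma A.1.** *Let $u$ map a convex set $\Omega\subseteq\mathbb R^m$ to a finite-dimensional inner product space. Suppose that its derivative $u'$ is $M$-Lipschitz and $\|u'\|\le\beta$. Let $W^{t+1}=W^t-\eta g^t$ be a sequence in $\Omega$, with $\eta=1/(2\beta^2)$. Write $u^t=u(W^t)$, and let $p^t=u'(W^t)^*u^t$ be the gradient of $\frac12\|u\|^2$ at $W^t$.*

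*(a) If $M\|u^t\|\le2\beta^2$ and $\|g^t-p^t\|\le h$, then*
$$
\|u^{t+1}\|^2\le\|u^t\|^2-\tfrac\eta2\|g^t\|^2+2\eta h\|g^t\| .
$$

*(b) Let $0<\sigma\le\beta$. If the conditions of (a) and the inequality $\|p^t\|\ge\sigma\|u^t\|$ hold for all $t<\tau$, then*
$$
\|u^\tau\|\le e^{-\eta\sigma^2\tau/8}\|u^0\|+\frac{40h}\sigma,\qquad \|W^\tau-W^0\|\le\frac{8\|u^0\|}\sigma+40\eta h\tau .
$$

**Proof.** (a) The increment $u^{t+1}-u^t$ has norm at most $\beta\eta\|g^t\|$. By Taylor's formula, it differs from $-\eta u'(W^t)g^t$ by at most $\frac M2\eta^2\|g^t\|^2$. Expanding the square gives
$$
\|u^{t+1}\|^2\le\|u^t\|^2-2\eta\langle p^t,g^t\rangle+\big(M\|u^t\|+\beta^2\big)\eta^2\|g^t\|^2 .
$$
The last term is at most $\frac32\eta\|g^t\|^2$, and $\langle p^t,g^t\rangle\ge\|g^t\|^2-h\|g^t\|$. This proves (a).

(b) We may assume $h>0$, since the case $h=0$ follows by taking a limit. Put
$$
V_t=\sqrt{\|u^t\|^2+h^2/\sigma^2},\qquad G_t=\|g^t\|+2h .
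$$
For $t<\tau$ we have $h\le\sigma V_t\le\|p^t\|+h\le G_t$. Adding $\frac\eta4(\|g^t\|-6h)^2$ to the right side of (a) gives $V_{t+1}^2-V_t^2\le-\frac\eta4G_t^2+10\eta h^2$. Therefore
$$
V_{t+1}-V_t\le\frac{V_{t+1}^2-V_t^2}{2V_t}\le-\frac{\eta\sigma}8G_t+5\eta\sigma h.\tag{4}
$$
Using $G_t\ge\sigma V_t$ in (4), we get
$$
V_{t+1}-\frac{40h}\sigma\le\Big(1-\frac{\eta\sigma^2}8\Big)\Big(V_t-\frac{40h}\sigma\Big).
$$
The first claim follows because $V_0-40h/\sigma\le\|u^0\|$. For the second, sum (4) over $t<\tau$, and use $\eta G_t\ge\|W^{t+1}-W^t\|$ and $V_0-V_\tau\le V_0-h/\sigma\le\|u^0\|$. ∎

### A.1 Proof of Theorem 4.1

We first prove (3), assuming only $\epsilon\le\alpha/4$ about $\epsilon$.

**Absorbing the weights.** Give $\mathbb R^k$ the inner product $\langle v,w\rangle_r=v^TDw$, and keep the Euclidean one on parameters. We write $\|\cdot\|_r$ for the resulting vector and operator norms. Now $P$ is the orthogonal projection onto $\mathcal S_+$, the adjoint of $J$ is $J^*=J_r^T$, and
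$$
\sqrt{r_{\min}}\,\|v\|_2\le\|v\|_r\le\|Dv\|_2/\sqrt{r_{\min}} .
$$
In this norm $\|J\|_r\le\beta$ and $\|J-\bar J\|_r\le\mu$, and $J$ is $M$-Lipschitz with $M=L/\sqrt{r_{\min}}$. Put $R=2\sqrt n$. We claim that on $\Omega$,
$$
\|QJ\|_r\le\mu,\qquad \|J^*v\|\ge\tfrac\alpha2\|v\|_r\quad(v\in\mathcal S_+),\qquad MR\le2\beta^2.\tag{5}
$$

The first bound follows from $Q\bar J=0$.

For the second, note that $\sqrt{r_{\min}}\|J-\bar J\|\le\mu\le\alpha/4$. Hence both $\sigma_+(J)$ and $\sigma_+(\bar J)$ are at least $3\alpha/(4\sqrt{r_{\min}})$. Let $w$ be the Euclidean projection of $Dv$ onto $\mathcal S_+$. Then $\bar J^*v=\bar J^Tw$ and $\|v\|_r^2=v^Tw\le\|v\|_r\|w\|_2/\sqrt{r_{\min}}$. It follows that $\|\bar J^*v\|\ge\frac34\alpha\|v\|_r$. Replacing $\bar J$ by $J$ loses at most $\frac14\alpha\|v\|_r$.

For the third, combine $3\alpha/(4\sqrt{r_{\min}})\le\|J\|\le\beta/\sqrt{r_{\max}}$ with $n\le kr_{\max}$ to obtain
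$$
\sqrt N\le\frac{4\sqrt k\,\beta}{3\alpha}.\tag{6}
$$
Thus $MR=2L\sqrt N\le\frac{4\sqrt2}3\beta^2\le2\beta^2$.

**Bounding the three terms.** Let $z=F-y$. Update (1) uses $g^t=J^*z$, evaluated at $W^t$, and Assumption 1 gives $\|z(W^0)\|_r\le R$. Lemma A.1(a) with $u=z$ and $h=0$ shows, step by step, that $\|z(W^t)\|_r\le R$ for all $t$.

Now take $u=Pz$, so that $p^t=J^*Pz$. By (5),
$$
\|g^t-p^t\|=\|(QJ)^*z\|\le\mu R,\qquad\|p^t\|\ge\tfrac\alpha2\|u^t\|_r .
$$
Lemma A.1(b), with $h=\mu R$ and $\sigma=\alpha/2$, gives
$$
\|Pz(W^\tau)\|_r\le R\Big(e^{-\eta\alpha^2\tau/32}+\frac{80\mu}\alpha\Big),\qquad \|W^\tau-W^0\|\le R\Big(\frac{16}\alpha+40\eta\mu\tau\Big).
$$
The first inequality bounds the averaged residual in (2). The drift has $\|\cdot\|_r$-norm at most $\mu\|W^\tau-W^0\|$, since $\|QJ\|_r\le\mu$ on the convex set $\Omega$. Finally, $\|P(y-\tilde y)\|_\infty\le2\rho$, because a wrong label is off by at most $2$ and wrong labels carry at most a fraction $\rho$ of each cluster's weight. Adding the three bounds and using $\|v\|_\infty\le\|v\|_r/\sqrt{r_{\min}}$ proves (3).

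### A.2 Completing the Proof of Theorem 4.1

It remains to substitute the parameters. Put $\ell=\log(\sqrt k/\rho)$, which exceeds $1$ because $\rho<1/4$. The hypothesis on $\epsilon$ implies $\epsilon\le\alpha/4$, so (3) and (6) hold. By (6),
$$
\frac\mu\alpha\le\frac\epsilon\alpha\le\frac43\cdot\frac{10^{-4}\,\delta}{\sqrt{kN}\,\ell}.\tag{7}
$$
Consider the three terms that follow $2\rho$ in (3), including the factor $2\sqrt N$. The first is at most $\rho$ for $\tau\ge\tau_0$. The second is at most $\delta/16$ by (7). The third is at most $\delta/16$ for $\tau\le\tau_1$. Hence
$$
\|F(W^\tau)-\tilde y\|_\infty\le3\rho+\delta/8<\delta/2,
$$
and every element of $S$ is classified correctly.

To compare $\tau_0$ and $\tau_1$, use (7), $\delta\le2$ and $r_{\min}\sqrt N\ge\sqrt n$:
$$
\eta\alpha^2\tau_1=\frac{\delta\,r_{\min}}{1280\sqrt N\,(\epsilon/\alpha)^2}\ge2\cdot10^4\,k\sqrt n\,\ell^2,\qquad
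\eta\alpha^2\tau_0\le32(\sqrt n+\ell)\le64\sqrt n\,\ell .
$$
Thus $\tau_1\ge300k\tau_0$. ∎

### A.3 Proof of Theorem 4.2

A subscript $s$ refers to the coreset $S^s$, and $\mu,N$ are defined using the smallest weight overall. Regard $u_s=P_sz_s$ as a vector of $K$ cluster averages, with the norm weighted by the common cluster weights. By compatibility, all the $u_s$ agree at $W^0$, and their derivatives are within $\mu$ of one common matrix. Hence
$$
\|u_s'-u_0'\|\le2\mu,\qquad\|u_s(W)-u_0(W)\|\le2\mu\|W-W^0\| .
$$
The bound on the outputs gives $\|z_s(W^t)\|_r\le R$ for all $s$ and $t$.

We apply Lemma A.1 to $u_0$ with $\sigma=\alpha/2$. At $W^t$,
$$
g^t-p^t=(Q_tJ_t)^*z_t+(u_t'-u_0')^*u_t+(u_0')^*(u_t-u_0).
$$
If $\|W^t-W^0\|\le17R/\alpha$, this has norm at most $3\mu R+34\beta\mu R/\alpha\le h:=37\beta\mu R/\alpha$.

Put $x=k\sqrt{r_{\min}}$. From $\sqrt n\le kr_{\min}$ we get $\log(2\sqrt n/\rho)\le\ell+\log(2x^2)\le3x\ell$. Also $\beta\mu/\alpha^2\le2\cdot10^{-6}/(x\ell)$. So for $t\le3\tau_0$,
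$$
40\eta ht\le1480\cdot96\cdot6\cdot10^{-6}\,R/\alpha<R/\alpha .
$$
By induction on $t$, the distance bound of Lemma A.1(b) now gives $\|W^t-W^0\|\le17R/\alpha$ for all $t\le3\tau_0$.

Let $\tau_0\le\tau\le3\tau_0$, and consider (2) for any coreset $S^s$. Its averaged residual has norm at most $Re^{-\eta\alpha^2\tau/32}+80h/\alpha+34\mu R/\alpha$, and its drift has norm at most $17\mu R/\alpha$. Since $\sqrt N\mu=\sqrt n\,\epsilon/r_{\min}\le k\epsilon$, we conclude that
$$
\|F_s(W^\tau)-\tilde y_s\|_\infty\le3\rho+\frac{6022\,k\beta\epsilon}{\alpha^2}<\frac\delta2 .\qquad∎
$$
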